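\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\let\eps\varepsilon

\title{Tracking controllability for 1D parabolic equations with analytic coefficients: a short proof by moving the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} We give a short proof of the tracking controllability theorems of Apraiz, B\'arcena-Petisco and Mu\~noz-Matute. They concern linear 1D parabolic equations with analytic coefficients, zero initial datum and $m\in\{1,2\}$ Dirichlet boundary controls. We show that the values of the solution along $N$ smooth, disjoint, interior trajectories can be approximately prescribed in $L^2(0,T)$ if and only if $N\le m$. For sufficiency, we impose the targets as Dirichlet data on the trajectories, push the boundary outwards, and observe that the traces depend analytically on the displacement. Necessity follows from one weighted energy inequality. The proof uses neither an adjoint system nor a unique continuation theorem, and it treats fixed and moving targets at once.

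\medskip\noindent
\textbf{Key words:} approximate controllability, domain perturbation, parabolic equation, tracking controllability

\medskip\noindent
\textbf{AMS subject classification:} 35K20, 35B30, 93B05, 93C20.

\medskip\noindent
\textbf{Abbreviated title:} Tracking controllability by moving the boundary

\section{Introduction}

Given $L,T>0$, consider the parabolic operator
\[
Py:=y_t-a(t,x)y_{xx}+b(t,x)y_x+c(t,x)y,
\]
whose coefficients are real analytic on $[0,T]\times[0,L]$ and satisfy $a\ge a_0>0$. We are concerned with the system with one control,
\begin{equation}\label{sys:one}
\begin{cases}
Py=0 & \mbox{in } (0,T)\times(0,L),\\
y(\cdot,0)=0,\quad y(\cdot,L)=v & \mbox{on } (0,T),\\
y(0,\cdot)=0 & \mbox{on } (0,L),
\end{cases}
\end{equation}
and with the system with two controls,
\begin{equation}\label{sys:two}
\begin{cases}
Py=0 & \mbox{in } (0,T)\times(0,L),\\
y(\cdot,0)=v_0,\quad y(\cdot,L)=v_L & \mbox{on } (0,T),\\
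y(0,\cdot)=0 & \mbox{on } (0,L).
\end{cases}
\end{equation}
The tracking problem asks for controls in $L^2(0,T)$ such that, along given trajectories $0<h_1(t)<\dots<h_N(t)<L$, each trace $y(t,h_i(t))$ is close in $L^2(0,T)$ to a given target $w_i$.

This problem was solved by Apraiz, B\'arcena-Petisco and Mu\~noz-Matute \cite{ABM}. Their main result, \cite[Theorem 3.3]{ABM}, says that \eqref{sys:one} can track one fixed point but not two, and that \eqref{sys:two} can track two fixed points but not three. The positive statements are extended to analytic trajectories in \cite[Theorems 4.1 and 4.2]{ABM}. Their proof first passes to an adjoint system with Dirac sources, by minimizing a dual functional. It then uses Holmgren's theorem for the positive statements, and glues adjoint solutions together for the negative ones. Finally, it constructs polynomial diffeomorphisms that turn moving targets into fixed ones.

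Our purpose is to obtain these three theorems by a shorter and direct argument. Theorem \ref{tm:main} contains all of them, and gives both the positive and the negative statements for arbitrary $C^\infty$ trajectories.

The idea is the following. If the boundary of the domain consisted of the trajectories themselves, tracking would be trivial, since we could take the targets as Dirichlet data. We keep these data and move the boundary outwards, linearly in a parameter $r\in[0,1]$, until it lies beyond the controlled endpoints. Let $F(r)$ denote the traces of the resulting solution on the original trajectories. For $r$ near $1$, the solution is defined on all of $[0,L]$, so $F(r)$ is reachable. Since $F$ is analytic on $(0,1]$, it never leaves the closure of the reachable space. As $r\to0$, it tends to the targets. The analyticity comes from a Neumann series (Lemma \ref{lm:analytic}). As for the negative statements, the trace on one trajectory is bounded by the traces on two trajectories that enclose it (Lemma \ref{lm:three}). The only results on parabolic equations that we quote are the well-posedness statements in Section \ref{sec:prel}.

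Earlier work on tracking for parabolic equations deals with boundary traces. The power series method of \cite{LMR} gives explicit controls for the 1D heat equation. In \cite{BZ}, the boundary flux of the heat equation is approximately tracked in any dimension, by duality and Holmgren's theorem. The positive statements are also related to Runge approximation for parabolic equations, for which we refer to \cite{Colton,Jones,EGP}.

The tools we combine are classical. Pulling a problem back to a fixed domain in order to study its dependence on the boundary is the basic method of domain perturbation theory \cite{Henry}. Obtaining analyticity from a parameter-dependent change of variables and maximal regularity is known as Angenent's parameter trick \cite{Angenent,EPS}. Moving the data away by analytic continuation is the idea behind pole pushing in Runge's theorem, and the weight in Lemma \ref{lm:three} is the usual exponential barrier. To our knowledge, these tools have not been applied to tracking controllability in this way.

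Section \ref{sec:prel} fixes the notation and states the facts we quote. Section \ref{sec:main} contains the theorem and its proof, and Section \ref{sec:op} collects some further remarks. Appendix \ref{app} recalls why the coefficients extend slightly beyond $[0,L]$.

\section{Preliminaries and notation}\label{sec:prel}

The following conventions are in force throughout.
\begin{itemize}
\item Smooth means $C^\infty$ up to the boundary. We denote by $\mathcal D$ the space of smooth functions on $[0,T]$ that vanish near $t=0$. It is dense in $L^2(0,T)$.
\item We write $\|\cdot\|$ for the norm of $L^2(0,T)$, and $y(\cdot,h)$ for the function $t\mapsto y(t,h(t))$.
\item A map from an interval $J$ to a Banach space is analytic if, near each $s\in J$ (endpoints included, when they belong to $J$), it is the sum of a norm-convergent power series in $r-s$.
\item We fix $\delta>0$ such that the coefficients extend analytically to $[0,T]\times[-\delta,L+\delta]$, with $a>0$ there (see Appendix \ref{app}). On this rectangle, for some $M,R>0$,
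\begin{equation}\label{eq:cauchy}
|\partial_x^kf|\le MR^kk!\qquad \forall k\ge0,\quad f\in\{a,b,c\}.
\end{equation}
\end{itemize}

\begin{definition}
Let $0<h_1<\dots<h_N<L$ be smooth functions on $[0,T]$. System \eqref{sys:one}, or \eqref{sys:two}, is \emph{approximately controllable on} $(h_1,\dots,h_N)$ if the vectors $(y(\cdot,h_1),\dots,y(\cdot,h_N))$ produced by controls in $L^2(0,T)$ are dense in $(L^2(0,T))^N$.
\end{definition}

\begin{remark}\label{rk:transp}
As in \cite{ABM}, solutions with controls in $L^2(0,T)$ are defined by transposition \cite{LM}. They agree with classical solutions when these exist, and they depend continuously on the controls in $L^2((0,T)\times(0,L))$. By the interior energy estimate, the dependence is also continuous in $L^2(0,T;H^1(\eta,L-\eta))$ for every small $\eta>0$. Hence the traces $y(\cdot,h_i)\in L^2(0,T)$ are well defined and depend continuously on the controls.
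\end{remark}

For a rectangle $Q=[0,T]\times[\alpha,\beta]$, with variables $(t,z)$, we set
\[
W:=\big\{U\in H^1(0,T;L^2(\alpha,\beta))\cap L^2(0,T;H^2\cap H^1_0(\alpha,\beta)):\ U(0,\cdot)=0\big\}.
\]
This space embeds continuously in $C([0,T];H^1(\alpha,\beta))$, and thus in $C(Q)$; see \cite[Section 5.9]{Evans}. The next statement is the classical solvability of the Dirichlet problem \cite[Chapter IV, Theorems 9.1 and 5.2]{LSU}.

\begin{proposition}\label{prop:wp}
Let $\tilde P=\partial_t-\tilde a\,\partial_{zz}+\tilde b\,\partial_z+\tilde c$ have smooth coefficients on $Q$, with $\tilde a>0$. Then:
\begin{enumerate}
\item $\tilde P:W\to L^2(Q)$ is an isomorphism.
\item For all $q_1,q_2\in\mathcal D$ there is a unique smooth $U$ on $Q$ such that $\tilde PU=0$, $U(0,\cdot)=0$, $U(\cdot,\alpha)=q_1$ and $U(\cdot,\beta)=q_2$.
\end{enumerate}
\end{proposition}

After a change of variables that is affine in $x$, the second item also applies to $P$ on any strip $g_1(t)\le x\le g_2(t)$ bounded by smooth curves $-\delta\le g_1<g_2\le L+\delta$.

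\section{Tracking controllability on fixed and moving target points}\label{sec:main}

\begin{theorem}\label{tm:main}
Let $a,b,c$ be analytic on $[0,T]\times[0,L]$, with $a\ge a_0>0$. In each item below, let the trajectories be smooth on $[0,T]$ and satisfy $0<h_1<\dots<h_N<L$. Then:
\begin{enumerate}
\item System \eqref{sys:one} is approximately controllable on $h_1$.
\item System \eqref{sys:two} is approximately controllable on $(h_1,h_2)$.
\item System \eqref{sys:one} is not approximately controllable on $(h_1,h_2)$.
\item System \eqref{sys:two} is not approximately controllable on $(h_1,h_2,h_3)$.
\end{enumerate}
\end{theorem}

Constant trajectories give \cite[Theorem 3.3]{ABM}, and items 1 and 2 with analytic trajectories give \cite[Theorems 4.1 and 4.2]{ABM}. Since controllability is preserved when a trajectory is discarded, the theorem says that $m\in\{1,2\}$ controls can track $N$ trajectories if and only if $N\le m$.

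\subsection{Controlling one or two target points}

Take constants $\alpha,\beta$ and smooth functions $\gamma_1,\gamma_2$ on $[0,T]$ such that
\[
-\delta\le\alpha\le\gamma_1<\gamma_2\le\beta\le L+\delta,
\]
and take $q_1,q_2\in\mathcal D$. For $r\in[0,1]$, define the curves
\[
g_1^r:=r\alpha+(1-r)\gamma_1,\qquad g_2^r:=r\beta+(1-r)\gamma_2,
\]
and let $y_r$ be the smooth solution of
\begin{equation}\label{eq:yr}
\begin{cases}
Py_r=0 \quad\mbox{for } 0\le t\le T,\ \ g_1^r(t)\le x\le g_2^r(t),\\
y_r(\cdot,g_1^r)=q_1,\quad y_r(\cdot,g_2^r)=q_2,\quad y_r(0,\cdot)=0.
\end{cases}
\end{equation}
These strips grow with $r$, from the region between $\gamma_1$ and $\gamma_2$ to the rectangle $Q=[0,T]\times[\alpha,\beta]$.

\begin{lemma}[Analytic dependence on the boundary]\label{lm:analytic}
Let $\rho$ be a smooth function on $Q$ with $\rho_z\ge0$, $\rho(\cdot,\alpha)=\gamma_1$ and $\rho(\cdot,\beta)=\gamma_2$. Set
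\[
X_r(t,z):=rz+(1-r)\rho(t,z),\qquad U_r(t,z):=y_r(t,X_r(t,z)).
\]
Then $r\mapsto U_r\in C(Q)$ is analytic on $(0,1]$. If $\rho_z>0$ on $Q$, it is analytic on $[0,1]$.
\end{lemma}

\begin{proof}
On the stated range of $r$ we have $\partial_zX_r>0$, so $X_r(t,\cdot)$ is a diffeomorphism from $[\alpha,\beta]$ onto $[g_1^r(t),g_2^r(t)]$. By the chain rule, $P_rU_r=0$, where
\[
P_r:=\partial_t-\frac{a}{(\partial_zX_r)^2}\,\partial_{zz}
+\left(\frac{b-\partial_tX_r}{\partial_zX_r}+\frac{a\,\partial_{zz}X_r}{(\partial_zX_r)^3}\right)\partial_z+c
\]
and $a,b,c$ are evaluated at $(t,X_r(t,z))$.

The coefficients of $P_r$ are analytic in $r$ with values in $C(Q)$. Indeed, the derivatives of $X_r$ are affine in $r$, and $\partial_zX_r$ does not vanish. Moreover, for $f\in\{a,b,c\}$ and $r$ close to $s$, estimate \eqref{eq:cauchy} gives the uniformly convergent expansion
\[
f(t,X_r)=\sum_{k\ge0}\frac{\partial_x^kf(t,X_s)}{k!}\,(z-\rho)^k\,(r-s)^k.
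\]
Thus $r\mapsto P_r$ is analytic with values in the bounded operators from $W$ to $L^2(Q)$. Each $P_r:W\to L^2(Q)$ is invertible by Proposition \ref{prop:wp}, and the Neumann series
\[
P_r^{-1}=\sum_{k\ge0}\big(P_s^{-1}(P_s-P_r)\big)^kP_s^{-1},\qquad r\mbox{ close to }s,
\]
shows that $r\mapsto P_r^{-1}$ is analytic too.

Finally, let $\ell(t,z)$ be affine in $z$, with $\ell(\cdot,\alpha)=q_1$ and $\ell(\cdot,\beta)=q_2$. Then $U_r-\ell\in W$, and therefore
\[
U_r=\ell-P_r^{-1}(P_r\ell).
\]
The lemma follows from the embedding $W\subset C(Q)$.
\end{proof}

\begin{proof}[Proof of items 1 and 2 of Theorem \ref{tm:main}]
By density, it suffices to approximate targets in $\mathcal D$. We use the family \eqref{eq:yr} with $\beta=L+\delta$ and the following choices:
\begin{itemize}
\item for item 1, with target $w_1$: \ $\alpha=0$, \ $(\gamma_1,\gamma_2)=(0,h_1)$, \ $(q_1,q_2)=(0,w_1)$;
\item for item 2, with targets $w_1,w_2$: \ $\alpha=-\delta$, \ $(\gamma_1,\gamma_2)=(h_1,h_2)$, \ $(q_1,q_2)=(w_1,w_2)$.
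\end{itemize}
Let $\mathcal R\subset(L^2(0,T))^2$ be the linear space of the pairs $(y(\cdot,\gamma_1),y(\cdot,\gamma_2))$, where $y$ ranges over the solutions of the system in question. We have to show that $(q_1,q_2)\in\overline{\mathcal R}$. Define
\[
F(r):=\big(y_r(\cdot,\gamma_1),\,y_r(\cdot,\gamma_2)\big).
\]

\textbf{Step 1. $F(r)\in\mathcal R$ for $r\ge r_*:=L/(L+\delta)$.}
For such $r$ we have $g_2^r\ge r(L+\delta)\ge L$. In item 1, $g_1^r=0$ and $y_r(\cdot,0)=0$. In item 2, $g_1^r\le-r\delta+(1-r)L\le0$. In both cases, the restriction of $y_r$ to $[0,T]\times[0,L]$ solves the system, with its own boundary values as controls.

\textbf{Step 2. $F(r)\in\overline{\mathcal R}$ for all $r\in(0,1]$.}
Let $\sigma\in C^\infty(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We apply Lemma \ref{lm:analytic} with
\[
\rho=\gamma_1+(\gamma_2-\gamma_1)\,\sigma\Big(\frac{z-\gamma_1}{\gamma_2-\gamma_1}\Big).
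\]
With this choice $X_r(\cdot,\gamma_i)=\gamma_i$ for every $r$. Hence $F(r)=(U_r(\cdot,\gamma_1),U_r(\cdot,\gamma_2))$ is analytic on $(0,1]$. For each $f\in\mathcal R^\perp$, the analytic function $\langle F(r),f\rangle$ vanishes on $[r_*,1]$ by Step 1, and so it vanishes on $(0,1]$. This means that $F(r)\in\mathcal R^{\perp\perp}=\overline{\mathcal R}$.

\textbf{Step 3. $F(r)\to(q_1,q_2)$ as $r\to0$.}
We apply Lemma \ref{lm:analytic} again, now with $\rho$ affine in $z$. Then $\rho_z>0$, so $U_r\to U_0$ uniformly on $Q$. Define $z_i^r(t)$ by $X_r(t,z_i^r(t))=\gamma_i(t)$. Since $|\gamma_i-g_i^r|\le r(\beta-\alpha)$ and $\partial_zX_r$ is bounded below by a positive constant, $z_1^r\to\alpha$ and $z_2^r\to\beta$ uniformly in $t$. Consequently, uniformly on $[0,T]$,
\[
F(r)=\big(U_r(\cdot,z_1^r),U_r(\cdot,z_2^r)\big)\longrightarrow\big(U_0(\cdot,\alpha),U_0(\cdot,\beta)\big)=(q_1,q_2).
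\]
Together with Step 2, this gives $(q_1,q_2)\in\overline{\mathcal R}$.
\end{proof}

\subsection{More target points than controls}

\begin{lemma}[Three-curve inequality]\label{lm:three}
Let $0\le g_1<h<g_2\le L$ be smooth functions on $[0,T]$. There is $C>0$ such that every smooth $y$ on $[0,T]\times[0,L]$ with $Py=0$ and $y(0,\cdot)=0$ satisfies
\begin{equation}\label{eq:three}
\|y(\cdot,h)\|^2\le C\big(\|y(\cdot,g_1)\|^2+\|y(\cdot,g_2)\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For $g_1(t)\le x\le g_2(t)$, consider the tent function and the weight
\[
d:=\min\Big\{\frac{x-g_1}{h-g_1},\ \frac{g_2-x}{g_2-h}\Big\},\qquad \varphi:=1-e^{-\lambda d}\ge0.
\]
On each side of $x=h(t)$, the derivatives $d_t$ and $d_x$ are bounded, $|d_x|\ge1/L$ and $d_{xx}=0$. Hence we can fix $\lambda>0$ so large that, on each side,
\[
\varphi_t+a\varphi_{xx}+(2a_x+b)\varphi_x=\lambda e^{-\lambda d}\big(d_t-\lambda a\,d_x^2+(2a_x+b)d_x\big)\le0.
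\]
With $K:=\max|a_{xx}+b_x-2c|$, it follows that $\varphi_t+(a\varphi)_{xx}+(b\varphi)_x-2c\varphi\le K\varphi$. In addition, $\varphi$ is continuous, it vanishes on $g_1$ and $g_2$, and
\[
a(t,h)\big(\varphi_x(t,h^-)-\varphi_x(t,h^+)\big)\ge\kappa:=2a_0\lambda e^{-\lambda}/L.
\]

The function $u:=y^2$ satisfies
\[
u_t=au_{xx}-bu_x-2cu-2ay_x^2\le au_{xx}-bu_x-2cu.
\]
Let $E(t):=\int_{g_1(t)}^{g_2(t)}\varphi u\,dx\ge0$. Integrating by parts on $(g_1,h)$ and on $(h,g_2)$, we obtain
\[
\begin{split}
E'(t)&\le\int_{g_1}^{g_2}\big(\varphi_t+(a\varphi)_{xx}+(b\varphi)_x-2c\varphi\big)u\,dx
-\big[a\varphi_xu\big]_{g_1}^{h^-}-\big[a\varphi_xu\big]_{h^+}^{g_2}\\
&\le KE(t)-\kappa\,u(t,h)+C\big(u(t,g_1)+u(t,g_2)\big),
\end{split}
\]
where the derivatives of $\varphi$ in the integral are taken on each side of $h$. We multiply by $e^{-Kt}$ and integrate over $(0,T)$. Since $E(0)=0$ and $E(T)\ge0$, this yields \eqref{eq:three}.
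\end{proof}

\begin{proof}[Proof of items 3 and 4 of Theorem \ref{tm:main}]
We apply Lemma \ref{lm:three} to the curves $(0,h_1,h_2)$ for \eqref{sys:one}, and to $(h_1,h_2,h_3)$ for \eqref{sys:two}. For controls in $\mathcal D$, the traces $y_i:=y(\cdot,h_i)$ satisfy, respectively,
\[
\|y_1\|^2\le C\|y_2\|^2\qquad\mbox{and}\qquad \|y_2\|^2\le C\big(\|y_1\|^2+\|y_3\|^2\big).
\]
By Remark \ref{rk:transp}, these inequalities extend to controls in $L^2(0,T)$, and they persist on the closure of the set of traces. Thus the constant targets $(1,0)$ and $(0,1,0)$, respectively, cannot be approximated.
\end{proof}

\section{Open problems and possible extensions}\label{sec:op}

We close with some comments on the scope of the method.
\begin{itemize}
\item \textbf{Uniform tracking.} Steps 2 and 3 work in $(C([0,T]))^2$, with the Hahn--Banach theorem in place of orthogonality and with $\mathcal R$ replaced by the span of $\{F(r):r_*\le r\le1\}$. Therefore, in items 1 and 2 of Theorem \ref{tm:main}, continuous targets that vanish at $t=0$ can be approximated uniformly on $[0,T]$, using smooth controls.

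\item \textbf{Form and cost of the controls.} By the previous comment, the controls can be taken to be boundary values of a finite linear combination of the solutions $y_r$ with $r\in[r_*,1]$. The dual functional of \cite{ABM} has a further use, in computing controls, that our argument does not replace. It would be interesting to know which bounds on the cost follow from a quantitative analytic continuation of $F$.

\item \textbf{Less regular coefficients.} Lemma \ref{lm:three} does not use analyticity. Lemma \ref{lm:analytic} uses it only through \eqref{eq:cauchy}, which concerns the space variable. Without such a bound, our proof of items 1 and 2 does not apply.
\end{itemize}

\appendix
\section{Extension of the coefficients}\label{app}

We recall the standard argument, which can also be found in the appendix of \cite{ABM}. A function $f$ is analytic on the closed rectangle $S=[0,T]\times[0,L]$ if each point of $S$ is the center of an open disc on which some power series converges, and agrees with $f$ at the points of $S$. If two such discs meet, they share a point of the segment joining their centers, which lies in $S$. They then share a nonempty open subset of the interior of $S$, so the two series agree on the whole intersection of the discs. Hence the series define an analytic extension of $f$ to a neighborhood of $S$.

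For $\delta>0$ small, the compact set $[0,T]\times[-\delta,L+\delta]$ lies in the domain of the extensions of $a$, $b$ and $c$, and $a>0$ on it by continuity. Cauchy's estimates and a finite covering of this set give \eqref{eq:cauchy}.

\begin{thebibliography}{ABPMM26}

\bibitem[ABPMM26]{ABM}
J.~Apraiz, J.~A. B\'arcena-Petisco, and J.~Mu\~noz-Matute.
Tracking controllability on moving targets for parabolic equations.
arXiv:2603.28449, 2026.

\bibitem[Ang90]{Angenent}
S.~B. Angenent.
Nonlinear analytic semiflows.
\emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115:91--107, 1990.

\bibitem[BPZ23]{BZ}
J.~A. B\'arcena-Petisco and E.~Zuazua.
Tracking controllability for the heat equation.
arXiv:2310.00314, 2023.

\bibitem[Col75]{Colton}
D.~Colton.
Complete families of solutions for parabolic equations with analytic coefficients.
\emph{SIAM J. Math. Anal.}, 6:937--947, 1975.

\bibitem[EGFPS19]{EGP}
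A.~Enciso, M.~\'A. Garc\'ia-Ferrero, and D.~Peralta-Salas.
Approximation theorems for parabolic equations and movement of local hot spots.
\emph{Duke Math. J.}, 168:897--939, 2019.

\bibitem[EPS03]{EPS}
J.~Escher, J.~Pr\"uss, and G.~Simonett.
A new approach to the regularity of solutions for parabolic equations.
In \emph{Evolution Equations}, Lecture Notes in Pure and Appl. Math. 234, pages 167--190. Dekker, 2003.

\bibitem[Eva10]{Evans}
L.~C. Evans.
\emph{Partial Differential Equations}, second edition.
American Mathematical Society, 2010.

\bibitem[Hen05]{Henry}
D.~Henry.
\emph{Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations}.
Cambridge University Press, 2005.

\bibitem[Jon75]{Jones}
B.~F. Jones, Jr.
An approximation theorem of Runge type for the heat equation.
\emph{Proc. Amer. Math. Soc.}, 52:289--292, 1975.

\bibitem[LM72]{LM}
J.-L. Lions and E.~Magenes.
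\emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~II.
Springer, 1972.

\bibitem[LMR00]{LMR}
B.~Laroche, P.~Martin, and P.~Rouchon.
Motion planning for the heat equation.
\emph{Internat. J. Robust Nonlinear Control}, 10(8):629--643, 2000.

\bibitem[LSU68]{LSU}
O.~A. Lady\v{z}enskaja, V.~A. Solonnikov, and N.~N. Ural'ceva.
\emph{Linear and Quasi-linear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\end{thebibliography}

\end{document}
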